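# Optimal Search Spaces for the Exact Discretization of Inverse Problems With Generalized TV Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Inverse problems on an interval with generalized total-variation (gTV) regularization by an ordinary differential operator L can be discretized exactly with L-splines on a grid. We determine how much can be gained with any other linear search space chosen before the data are seen. The measurement operator is fixed and has finite rank. We assume that the measurements of a shifted Green's function are continuous and piecewise $C^2$ in the shift. The smallest worst-case relative error on the cost with $N$ coefficients is then $(\Lambda^2/8+o(1))N^{-2}$, where $\Lambda$ is an explicit curvature integral. L-splines with well-placed knots attain this bound, constant included. The conclusion changes for the worst-case error on the fitted measurements. When $\Lambda>0$, the best $N$ knots give only the order $N^{-1}$. Under piecewise $C^4$ regularity, we construct search spaces that reach the order $N^{-2}$, and we prove that this order is optimal.**

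***Index Terms*— Inverse problems, total variation, splines, lower bounds, widths.**

## I. Introduction

A continuous-domain signal $s$ cannot be determined from finitely many measurements $\mathbf y\approx\boldsymbol\nu(s)\in\mathbb R^M$ without prior information. The gTV approach supplies this information through the problem

$$\min_s\ \mathcal J(s),\qquad \mathcal J(s)=|\boldsymbol\nu(s)-\mathbf y|^2+\lambda\|\mathrm L\{s\}\|_{\mathcal M},\tag{1}$$

where $|\cdot|$ is the Euclidean norm and $\|\cdot\|_{\mathcal M}$ is the total-variation norm of a measure. Problem (1) has L-spline solutions with few knots [2], [3]. These knots move with the data. This differs from quadratic regularization, where one space of dimension $M$ contains the solutions for all $\mathbf y$ [4].

### A. Exact Discretization

Debarre, Fageot, Gupta, and Unser [1] minimize $\mathcal J$ over the L-splines with knots on a uniform grid, expressed in the B-spline basis. Their discretization is *exact*: it restricts the search space and leaves the cost unchanged. They prove that the optimal cost converges under grid refinement [1, Th. 3]. Their algorithm monitors the relative decrease of this cost, then passes the fitted measurements $\boldsymbol\nu(s)$ to a linear program.

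Any finite-dimensional search space gives an exact discretization in this sense. One could use smoother splines, wavelets, polynomials, or a basis designed for $\boldsymbol\nu$. The form of the solutions of (1) suggests L-splines, but it does not show that they remain the best choice once the knots are fixed in advance.

### B. Our Approach: Comparing All Search Spaces

We fix $\mathrm L$ and $\boldsymbol\nu$ and optimize over all search spaces with $N$ coefficients beyond the null space of L. We consider the worst-case errors, over $\mathbf y$ and $\lambda$, on the two quantities used in [1]. Under the regularity assumptions of Section II, and when the constant $\Lambda$ in (9) is positive, the answers are as follows.

| | L-splines with the best $N$ knots | Best search space |
|---|---|---|
| Cost | $(\Lambda^2/8+o(1))N^{-2}$ | $(\Lambda^2/8+o(1))N^{-2}$ |
| Fitted measurements | $\Theta(N^{-1})$ | $\Theta(N^{-2})$ |

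For the cost, the only asymptotic improvement available over [1] is to move the knots. For the fitted measurements, changing the search space doubles the order of convergence.

### C. Related Works

The convergence of grid-based solutions of (1) is analyzed further in [5], [6]. Error estimates on grids, including second-order bounds on the cost, are known in semi-infinite programming and spike recovery [7]–[9]. We claim no novelty for that order. These works concern sets of knots, and their estimates do not exclude faster convergence in other spaces.

The closest lower bounds that we know are Korovkin's saturation theorem for positive polynomial operators [10] and the estimates of Konovalov [11] and Babenko [12] for relative widths. The latter show that the order $N^{-2}$ cannot be exceeded when approximants must obey the same derivative bound as their targets. They treat infinite-dimensional Sobolev classes, with norms that see the whole function. Our bound holds for each individual measurement operator of finite rank, and it has the exact constant.

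Several ingredients have classical origins. The knot density is the analog of the one for best polygonal approximation of convex curves [13]. For spline spaces, Lemma 1 reduces the problem to a norming inequality of the kind studied in [14]. Lemma 2 uses the binary intersection property of supremum-norm balls [15]. Section IV borrows from continuous basis pursuit [16], [17] the idea of encoding a shift by a few coefficients in a cone. That method changes the optimization problem, whereas we obtain the effect through the search space alone.

### D. Outline and Contributions

Section II expresses the errors in terms of dual certificates. Our contributions are then the following:

- In Section III, we find the optimal asymptotic error on the cost and show that L-splines attain it (Theorem 1).
- In Section IV, we find the optimal orders for the fitted measurements, with and without the restriction to spline spaces (Theorem 2).
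- In Section V, we apply the results to ideal and Fourier sampling. For $\mathrm L=\mathrm D$ and many low-pass measurements, the uniform grid is nearly optimal for the cost.

## II. Continuous-Domain Inverse Problem

### A. Definitions

Let L be an ordinary differential operator of order $N_0\ge1$ with constant real coefficients, null space $\mathcal N_{\mathrm L}$, and causal Green's function $\rho$. We consider the signals

$$s=p+\rho*w,\qquad p\in\mathcal N_{\mathrm L},\quad w\in\mathcal M([0,T]),$$

and abbreviate $\|w\|_{\mathcal M}$ to $\|w\|$. As in [1, Sec. V-B], the measurements are supported in $[0,T]$. Any innovation outside this interval can therefore be dropped, after a linear adjustment of $p$, without increasing the cost.

We assume that the $M>N_0$ measurement functionals are linearly independent, that $\boldsymbol\nu$ is injective on $\mathcal N_{\mathrm L}$, and that

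$$\boldsymbol\nu(s)=\boldsymbol\nu(p)+\int\boldsymbol\nu(\rho(\cdot-t))\,dw(t).$$

**Definition 1.** *The problem is* $q$-regular *if $t\mapsto\boldsymbol\nu(\rho(\cdot-t))$ is continuous on $[0,T]$ and is $C^q$ on each closed interval of a finite subdivision of $[0,T]$. We call these intervals* pieces *and their endpoints* breakpoints.

We assume 2-regularity throughout. The Fourier and dephased-cosine measurements of [1] are $q$-regular for every $q$, and are even analytic on each piece. The same holds for ideal sampling when $N_0\ge2$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\mathrm L$, $\boldsymbol\nu$, and $T$.

### B. Search Spaces

**Definition 2.** *A* search space of size $N$ *is a linear space of signals $V\supset\mathcal N_{\mathrm L}$ such that $W=\mathrm L\{V\}$ has dimension $N$. It is a* spline space *if $W$ is spanned by $N$ Dirac impulses.*

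A search space may depend on $\mathrm L$ and $\boldsymbol\nu$, but not on $\mathbf y$ or $\lambda$. Requiring $V\supset\mathcal N_{\mathrm L}$ does not weaken a lower bound on the cost, since adding $\mathcal N_{\mathrm L}$ leaves $W$ unchanged.

Let $s$ solve (1), let $s_V$ minimize $\mathcal J$ over $V$, and denote their costs by $\mathcal J^0$ and $\mathcal J^0_V$. Their measurements are unique by strict convexity of the data term. We define

$$G(V)=\sup_{\mathbf y,\,\lambda>0}\frac{\mathcal J_V^0-\mathcal J^0}{\mathcal J_V^0},\qquad E(V)=\sup_{\mathbf y,\,\lambda>0}\frac{|\boldsymbol\nu(s_V)-\boldsymbol\nu(s)|}{|\mathbf y|},\tag{2}$$

where zero denominators are excluded. Their infima over search spaces of size at most $N$ are $G_N$ and $E_N$. The infima over spline spaces are $G_N^{\rm spl}$ and $E_N^{\rm spl}$.

### C. Certificates

Let $\mathbf P$ be the orthogonal projector onto $F=\boldsymbol\nu(\mathcal N_{\mathrm L})^\perp$, which has dimension $m=M-N_0$. The *measurement curve* and its symmetric convex hull are

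$$\gamma(t)=\mathbf P\boldsymbol\nu(\rho(\cdot-t)),\qquad \mathcal C=\{\pm\gamma(t):t\in[0,T]\},\qquad K=\operatorname{conv}\mathcal C.$$

The curve spans $F$ because the measurements are independent. We call $\eta_u(t)=\langle u,\gamma(t)\rangle$, for $u\in F$, a *certificate*. It is a *unit* certificate if $\|\eta_u\|_\infty=1$. The norms $|u|$ and $\|\eta_u\|_\infty$ are equivalent. We also set

$$\mathrm Hw=\int\gamma\,dw,\qquad \|\eta\|_W=\max_{w\in W,\ \|w\|\le1}\langle\eta,w\rangle .$$

Minimizing over $p$ fits the component of $\mathbf y$ in $F^\perp$ exactly. In (2), we may thus take $\mathbf y=y\in F$ and minimize

$$J(w)=|\mathrm Hw-y|^2+\lambda\|w\|.$$

We call $\mathrm Hw$ the *fit*. A measure $w\in W$ minimizes $J$ over $W$ if and only if the certificate $\eta=\frac2\lambda\eta_{y-\mathrm Hw}$ satisfies

$$\|\eta\|_W\le1,\qquad\langle\eta,w\rangle=\|w\|.\tag{3}$$

For the unrestricted problem, the same holds with $\|\eta\|_\infty$ in place of $\|\eta\|_W$. If $w$ solves that problem, then expanding the square gives, for every $w'$,

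$$J(w')-J(w)=|\mathrm H(w'-w)|^2+\lambda\big(\|w'\|-\langle\eta,w'\rangle\big).\tag{4}$$

**Lemma 1.** *Every search space satisfies*

$$G(V)=\max_{\|\eta_u\|_\infty=1}\big(1-\|\eta_u\|_W\big)\tag{5}$$

*and*

$$c\,G(V)\le E(V)\le\sqrt{G(V)}.\tag{6}$$

The proof is in Appendix A.

## III. Convergence of the Cost

### A. A Bound on the Dimension

Lower bounds on widths are often proved by finding a test function that $W$ annihilates. This is not possible here, since the certificates span only $m$ dimensions while $N$ tends to infinity. We use certificates with separated peaks instead.

**Lemma 2.** *Let $0<\epsilon<1$, and let $\eta_1,\dots,\eta_n$ be unit certificates such that*

$$|\eta_i(t)|+|\eta_j(t)|\le2(1-\epsilon)\qquad\text{for all }t\text{ and all }i\ne j.\tag{7}$$

*Then every search space with $G(V)<\epsilon$ has size at least $n$.*

*Proof.* By (5), there are $w_i\in W$ with $\|w_i\|=1$ and $\langle\eta_i,w_i\rangle>1-\epsilon$. Suppose that $\sum_ia_iw_i=0$ is a nontrivial relation. After changing the signs of some pairs $(\eta_i,w_i)$ and rescaling, we have $a_i\ge0$ and $\sum_i a_i=1$. Let

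$$f=\tfrac12\big(\max_i\eta_i+\min_i\eta_i\big).$$

Condition (7) gives $\|\eta_i-f\|_\infty\le1-\epsilon$ for every $i$. Hence

$$1-\epsilon<\sum_ia_i\langle\eta_i,w_i\rangle=\sum_ia_i\langle\eta_i-f,w_i\rangle\le1-\epsilon,$$

which is absurd. The $w_i$ are therefore linearly independent. □

### B. The Sharp Constant

The largest curvature of a certificate that peaks at $t$ is

$$\kappa(t)=\max\Big(\{0\}\cup\{-\eta_u''(t):\ \|\eta_u\|_\infty=\eta_u(t)=1\}\Big).\tag{8}$$

With one-sided derivatives at the endpoints, $\kappa$ is bounded and upper semicontinuous on each piece, by compactness.

Two knot locations are indistinguishable when the pseudometric

$$\Delta(t,t')=\min\{|\gamma(t)-\gamma(t')|,\ |\gamma(t)+\gamma(t')|\}$$

vanishes. Let $X$ be the set of $t$ such that $\gamma(t)$ is an extreme point of $K$ and $\Delta(t,t')>0$ for all $t'\in[0,t)$. This is a Borel set (see Appendix C). We define

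$$\Lambda=\int_X\sqrt{\kappa(t)}\,dt.\tag{9}$$

**Theorem 1** (Optimality of Splines for the Cost)**.** *Every 2-regular problem satisfies*

$$\lim_{N\to\infty}N^2G_N=\lim_{N\to\infty}N^2G_N^{\rm spl}=\frac{\Lambda^2}{8}.$$

The theorem needs no uniqueness or nondegeneracy assumption, and the curve may retrace itself. Its proof uses two lemmas, established in Appendices B and C. For $r,\delta>0$, let $Y(r,\delta)$ be the compact set of those $t$ for which some unit certificate $\eta$ satisfies $\eta(t)=1$ and

$$1-|\eta(\tau)|\ge\min\Big\{\delta,\ \frac r2\Delta(\tau,t)^2\Big\}\qquad\text{for all }\tau\in[0,T].\tag{10}$$

We write $|Y|$ for the Lebesgue measure of a set $Y$.

**Lemma 3.** *Let $0<\Lambda'<\Lambda$. There are finitely many disjoint compact sets $Y_l\subset X$ of positive measure, and positive numbers $\delta,r_l,b_l$, such that*

- *$Y_l\subset Y(r_l,\delta)$;*
- *$\Delta(t,t')\ge b_l|t-t'|$ for all $t,t'\in Y_l$;*
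- *$\sum_lb_l\sqrt{r_l}\,|Y_l|\ge\Lambda'$.*

**Lemma 4.** *We have $\limsup_{N\to\infty}N^2G_N^{\rm spl}\le\Lambda^2/8$.*

*Proof of Theorem 1.* Since $G_N\le G_N^{\rm spl}$, it remains to bound $G_N$ from below when $\Lambda>0$. Fix $0<\Lambda'<\Lambda$ and apply Lemma 3. For small $\epsilon>0$, let

$$h_l=\frac{\sqrt{8\epsilon}}{b_l\sqrt{r_l}}.$$

A greedy choice from left to right gives at least $|Y_l|/h_l$ points of $Y_l$ at mutual distances at least $h_l$. Attach to each point a certificate that satisfies (10).

Let $\eta,\tilde\eta$ be attached to two distinct points $t,t'$. If both lie in $Y_l$, then the triangle inequality for $\Delta$ gives, for every $\tau$,

$$2-|\eta(\tau)|-|\tilde\eta(\tau)|\ge\min\Big\{\delta,\frac{r_l}{4}\Delta(t,t')^2\Big\}\ge2\epsilon .$$

Different sets $Y_l$ are at positive $\Delta$-distance, since they are disjoint compact subsets of $X$. For points in different sets, the left-hand side is thus bounded below by a positive number independent of $\epsilon$. Hence (7) holds for all pairs when $\epsilon$ is small, and Lemma 2 shows that a space $V$ of size $N$ satisfies

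$$G(V)<\epsilon\quad\Longrightarrow\quad N\ge\frac{\Lambda'}{\sqrt{8\epsilon}}.\tag{11}$$

It follows that $\liminf N^2G_N\ge\Lambda'^2/8$. We conclude by letting $\Lambda'\to\Lambda$. □

The proof of Lemma 4 also shows how to place the knots: their density is approximately proportional to $\sqrt\kappa\,\mathbb 1_X$.

## IV. Convergence of the Solutions

### A. Optimal Orders

Theorem 1 and (6) place the optimal error on the fit between the orders $N^{-2}$ and $N^{-1}$. Spline spaces lie at the slow end of this range, while other spaces reach the fast end.

**Theorem 2** (Suboptimality of Splines for the Fit)**.** *Consider a 2-regular problem with $\Lambda>0$. For all large $N$,*

$$\frac cN\le E_N^{\rm spl}\le\frac CN\qquad\text{and}\qquad E_N\ge\frac c{N^2}.\tag{12}$$

*If the problem is 4-regular, then there are search spaces $V_N$ of size at most $N$ such that*

$$E(V_N)\le\frac C{N^2}\qquad\text{and}\qquad G(V_N)\le\frac C{N^2}.\tag{13}$$

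The proof is in Appendix E. Its idea is that a spline space charges nothing extra for a jump at a knot, and an amount of order $N^{-2}$ for a jump between knots. This uneven charge displaces jumps by a distance of order $N^{-1}$. Theorem 1 shows that the charge cannot be removed. We can, however, make it almost the same everywhere, so that its main effect is a small change of $\lambda$.

### B. Construction of the Search Space

Assume 4-regularity. Split the pieces into a total of at most $C/h$ cells of length at most $h$. Fix $t_1,\dots,t_m$ such that the $\gamma(t_l)$ form a basis of $F$.

On a cell $[a,b]$, let $\tilde\gamma(\theta)$ be the cubic Taylor polynomial at $0$ of $\theta\mapsto\gamma(a+(b-a)\theta)$. Its error on $[0,1]$ is at most $Ch^4$, and

$$\tilde\gamma(\theta)=(1-\theta)\gamma(a)+\theta\gamma(b)+\sum_{l=1}^mR_l(\theta)\gamma(t_l).$$

The cubics $R_l$ satisfy $|R_l|\le Ah^2$ on $[0,1]$, with $A$ independent of $h$ and of the cell.

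Let $n=\lceil1/h\rceil\ge3$ and $q_\phi(\theta)=(\cos\phi+\theta\sin\phi)^2$. The quadratics

$$Q_0=\frac{1-\theta^2}{2},\qquad Q_r=\frac1n\,q_{\pi r/n}\quad(1\le r\le n)$$

are nonnegative on $[0,1]$ and sum to one. We assign to the cell the following triples $(P_i,\sigma_i,\tau_i)$, each made of a cubic, a sign, and a location:

$$\big((1-\theta)Q_r,\,1,\,a\big),\qquad\big(\theta Q_r,\,1,\,b\big),\qquad\Big(\frac{Ah^2\pm R_l}{2},\,\pm1,\,t_l\Big),$$

for $0\le r\le n$ and $1\le l\le m$. The $P_i$ are nonnegative on $[0,1]$, and

$$\sum_iP_i=\mu:=1+mAh^2,\qquad\sum_i\sigma_iP_i\,\gamma(\tau_i)=\tilde\gamma.\tag{14}$$

Move each $\tau_i$ by at most $h^4$ to a point $\tau_i'\in[0,T]$, so that all these points, over all cells, are distinct. To each linear functional $\ell$ on the polynomials of degree at most three, associate

$$w_\ell=\sum_i\sigma_i\,\ell(P_i)\,\delta(\cdot-\tau_i').\tag{15}$$

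This gives a space of dimension at most four for each cell. Let $W$ be the sum of these spaces, and let $V=\mathcal N_{\mathrm L}+\rho*W$.

**Proposition 1.** *For a 4-regular problem and small $h$, the space $V$ has size at most $C/h$, and every unit certificate satisfies*

$$\big|\,\|\eta\|_W-1/\mu\,\big|\le Ch^4.\tag{16}$$

The proof is in Appendix D. The members of $V$ are L-splines whose jumps are tied together linearly. The discrete problem thus keeps the form $\min_{\mathbf c}|\mathbf H\mathbf c-\mathbf y|^2+\lambda\|\mathbf L\mathbf c\|_1$ of [1]. It has $O(N)$ unknowns, but $\mathbf L$ has $O(N^2)$ rows. Our claim concerns dimension, and we make none about conditioning or running time.

### C. Convergence of the Signal

Under the usual nondegeneracy conditions, the faster rate passes to the signal itself.

**Corollary 1.** *Consider a 4-regular problem with $N_0\ge3$, and fix $\mathbf y$ and $\lambda$. Suppose that the certificate $\eta$ of the unrestricted problem reaches $\pm1$ at only finitely many points $x_i$, none a breakpoint. Suppose also that $\eta''(x_i)\ne0$ and that the family of all vectors $\gamma(x_i),\gamma'(x_i)$ is linearly independent. If $s$ solves (1) and $s_N$ minimizes $\mathcal J$ over $V_N$, then*

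$$\sup_{x\in[0,T]}|s_N(x)-s(x)|=O(N^{-2}),$$

*with a constant that may depend on $\mathbf y$ and $\lambda$.*

The proof is in Appendix F.

## V. Examples

For the measurement models of [1], the constant $\Lambda$ vanishes only when finitely many knots suffice for all data.

**Proposition 2.** *Suppose that $\gamma$ is analytic on each closed piece. If $K$ is a polytope, then some spline space has $G(V)=E(V)=0$. Otherwise, $\Lambda>0$.*

The proof is in Appendix G.

### A. Ideal Sampling

Let $\mathrm L=\mathrm D^{N_0}$, with samples at $x_1<\dots<x_M$. The certificates are spanned by the B-splines of order $N_0$ with these knots. For $N_0=2$, the curve is polygonal and $K$ is a polytope.

For $N_0\ge3$ and $M\ge2N_0-1$, we have $\Lambda>0$. Indeed, $\gamma$ is then $C^1$, so a vertex $\gamma(t)$ of a polytope $K$ would satisfy $\gamma'(t)=0$, with $x_1<t<x_M$. By the B-spline differentiation formula [18], the $M-N_0+1\ge N_0$ unit-integral B-splines of order $N_0-1$ would all be equal at $t$. This is impossible, because between $1$ and $N_0-1$ of them are nonzero there.

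### B. Fourier Sampling

**Corollary 2.** *Let $\mathrm L=\mathrm D$, and let $\boldsymbol\nu$ consist of the real Fourier coefficients on $[0,T]$ of orders $0,\dots,Q$, with $Q\ge4$. Then*

$$2\pi(Q-2-\log Q)\le\Lambda\le2\pi Q.$$

*As $h\to0$, every search space whose error $G$ is at most that of the uniform spline space with step $h$ has size at least*

$$\Big(1-\frac{2+\log Q}{Q}-o(1)\Big)\frac Th.$$

*Proof.* Rescale to $T=2\pi$. The certificates are the trigonometric polynomials of degree at most $Q$ that vanish at $0$. Bernstein's inequality gives $\|\eta''\|_\infty\le Q^2\|\eta\|_\infty$. Hence $\Lambda\le2\pi Q$, and the uniform grid has $G\le Q^2h^2/8$ by (5).

Let $\pi/Q<t\le\pi$. Choose $\phi\in(t-\pi/Q,t]$ with $\cos Q\phi=0$, and set $\beta=\sin(\phi/2)/\sin(t/2)$. By concavity, $\phi/t\le\beta\le1$. With $T_Q$ the Chebyshev polynomial, the function

$$f_Q(\tau)=T_Q\Big(1-2\beta^2\sin^2\frac{\tau-t}2\Big)$$

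is a unit certificate with $f_Q(t)=1$ and $-f_Q''(t)=\beta^2Q^2$. Thus $\sqrt{\kappa(t)}\ge Q-\pi/t$.

If $t>\pi/(Q-1)$, then the same construction applies in degree $Q-1$. The certificate $f_{Q-1}(\tau)\cos^2((\tau-t)/2)$ has modulus one only at $t$, so $t\in X$. By symmetry about $\pi$,

$$\Lambda\ge2\int_{\pi/(Q-1)}^\pi\Big(Q-\frac\pi t\Big)dt\ge2\pi(Q-2-\log Q).$$

The bound on the size follows from (11). □

## VI. Conclusion

For piecewise smooth measurement curves with $\Lambda>0$, we have determined how far the exact discretization of [1] can be improved by changing its search space. No space improves on well-placed knots for the worst-case cost, even in the leading constant. For the fitted measurements, the order improves from $N^{-1}$ to $N^{-2}$ and no further. These limits apply to spaces chosen independently of the data. They do not constrain methods that move or add knots in response to $\mathbf y$, such as those of [9].

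## Appendix

### A. Proof of Lemma 1

Let $g$ be the right-hand side of (5). The images under H of the unit balls of $\mathcal M([0,T])$ and $W$ are $K$ and a set $K_W$, with support functions $\|\eta_u\|_\infty$ and $\|\eta_u\|_W$. If $\mathcal R$ and $\mathcal R_W$ are their gauges, then

$$\mathcal J^0=\min_z|z-y|^2+\lambda\mathcal R(z),\qquad \mathcal J_V^0=\min_z|z-y|^2+\lambda\mathcal R_W(z).\tag{17}$$

Since $(1-g)K\subset K_W$, we have $(1-g)\mathcal J_V^0\le\mathcal J^0$. Thus $G(V)\le g$.

Conversely, let $u$ attain the maximum in (5), and choose $y\in\mathcal C$ with $\langle u,y\rangle=1$. Then $\mathcal J^0\le\lambda$. Let $b>1-g$ and $v=\lambda u/(2b)$. Every $w\in W$ satisfies

$$J(w)\ge2\langle v,y-\mathrm Hw\rangle-|v|^2+\lambda\|w\|\ge\frac\lambda b-\frac{\lambda^2|u|^2}{4b^2}.$$

Letting $\lambda\to0$ and then $b\to1-g$ proves (5).

By (4), the squared distance between the two fits is at most $\mathcal J_V^0-\mathcal J^0\le G(V)|y|^2$. This is the upper bound in (6).

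For the lower bound, take $y=u$ and $\lambda>2(1-g)$. By (3), the restricted fit is zero, while the unrestricted fit $z$ satisfies $\|\eta_{u-z}\|_\infty\le\lambda/2$. Hence $\|\eta_z\|_\infty\ge1-\lambda/2$. We let $\lambda\to2(1-g)$ and use the equivalence of norms. □

### B. Proof of Lemma 3

*Step 1: Typical points.* Let $B$ consist of the breakpoints and the zeros of $\gamma'$. The set $\pm\gamma(B)$ has zero length. A *branch* is an arc $\gamma(I)$ or $-\gamma(I)$, where $I$ is a compact interval with rational endpoints, disjoint from $B$, on which $\gamma$ is injective.

Call $t$ *typical* if $\gamma(t)\notin\pm\gamma(B)$ and $t$ is a density point of $\gamma^{-1}(\mathcal A)$ for every branch $\mathcal A$ that contains $\gamma(t)$. There are countably many branches, and $\gamma$ is locally bi-Lipschitz outside $B$. Hence almost every $t\notin B$ is typical.

For typical $t$, the solutions $\tau$ of $\gamma(\tau)=\pm\gamma(t)$ are isolated and therefore finite in number. Near $\gamma(t)$, the set $\mathcal C$ is then a finite union of arbitrarily short branches through $\gamma(t)$. Each of them contains points $\gamma(t')$ with $t'\to t$ and $t'\ne t$, so it is tangent to $\gamma$ at $\gamma(t)$. Written as $C^2$ graphs over the common tangent, the two arcs coincide along a sequence that tends to the base point. They thus agree there to second order. Consequently, if $\eta_u'(t)=0$, then

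$$\langle u,x\rangle=\eta_u(t)+\Big(\frac{\eta_u''(t)}{2|\gamma'(t)|^2}+o(1)\Big)|x-\gamma(t)|^2\tag{18}$$

as $x\to\gamma(t)$ in $\mathcal C$.

Let $Y(r)=\bigcup_{\delta>0}Y(r,\delta)$. By (18) and compactness, a typical $t$ belongs to $Y(r)$ as soon as some $u$ satisfies

$$\gamma(t)\text{ is the only maximizer of }\langle u,\cdot\rangle\text{ on }\mathcal C,\qquad-\eta_u''(t)>r|\gamma'(t)|^2\eta_u(t).\tag{19}$$

*Step 2: Removing competing peaks.* Fix $r>0$. We claim that almost every typical $t\in X$ with $\kappa(t)>r|\gamma'(t)|^2$ belongs to $Y(r)$.

Take such a $t$, and let $u$ attain the maximum in (8). By (18), $\gamma(t)$ is isolated among the maximizers of $\langle u,\cdot\rangle$ on $\mathcal C$. The other maximizers form a compact set $\mathcal P$. Since $\gamma(t)$ is extreme, it lies outside $\operatorname{conv}\mathcal P$. We can therefore choose $v$ such that

$$\langle v,\gamma(t)\rangle>\langle v,x\rangle\quad\text{for all }x\in\mathcal P,\qquad\eta_v'(t)\ne0.$$

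For $t'$ near $t$, set $\alpha=-\eta_u'(t')/\eta_v'(t')$ and $\tilde u=u+\alpha v$, so that $\eta_{\tilde u}'(t')=0$. We have $\alpha\to0$ as $t'\to t$. Since $\eta_u''(t)<0$, we also have $\alpha>0$ on one side of $t$. We restrict $t'$ to that side.

Cover a neighborhood $O$ of $\gamma(t)$ in $\mathcal C$ by finitely many branches with $\gamma(t)$ in their interiors. Take them so short that $\langle u,\cdot\rangle$ has a negative second derivative along each. The same then holds for $\tilde u$ when $t'$ is close to $t$.

Every maximizer $x$ of $\langle\tilde u,\cdot\rangle$ on $\mathcal C$ satisfies $\langle v,x\rangle\ge\langle v,\gamma(t)\rangle$ and $\langle u,x\rangle\ge1-O(\alpha)$. By the choice of $v$, these maximizers tend to $\gamma(t)$, so they eventually lie in $O$.

Suppose now that $t'$ is typical and that $\gamma(t')$ lies on all the chosen branches. By tangency, $\gamma(t')$ is a critical point of $\langle\tilde u,\cdot\rangle$ on each branch, and is thus its only maximizer on $\mathcal C$. The inequality in (19) holds for $(t',\tilde u)$ by continuity, so $t'\in Y(r)$. Such points $t'$ have density one on one side of $t$. Hence $t$ is not a density point of the complement of $Y(r)$, and the claim follows from the Lebesgue density theorem.

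*Step 3: Selection.* A zero of $\gamma'$ inside a piece at which $\kappa>0$ has $\gamma''\ne0$. There are only countably many such points. By Step 2, almost every $t\in X$ with $\kappa(t)>0$ therefore belongs to $Y(r)$ for all positive rational $r<\kappa(t)/|\gamma'(t)|^2$. Moreover, $\gamma(t)\ne0$. For every $b<|\gamma'(t)|$, it follows that $\Delta(t',t'')\ge b|t'-t''|$ on some interval $I$ around $t$.

Fix $\vartheta\in(\Lambda'/\Lambda,1)$. Up to a null set, $X\cap\{\kappa>0\}$ is covered by countably many Borel sets

$$X\cap I\cap Y(r,\delta)\cap\{\vartheta\sqrt\kappa\le b\sqrt r\},$$

where $r,\delta,b$ and the endpoints of $I$ are rational, and $I$ and $b$ are related as above. We make these sets disjoint, keep sufficiently many, and approximate them from inside by compact sets. Taking the smallest $\delta$ completes the proof. □

### C. Proof of Lemma 4

Fix $\zeta>0$. On each piece, choose a continuous function $\bar\kappa>\kappa$, in such a way that $\int_0^T(\sqrt{\bar\kappa}-\sqrt\kappa)\le\zeta$. By compactness, there is $\delta>0$ such that every unit certificate satisfies

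$$\eta(t)\ge1-\delta\quad\Longrightarrow\quad-\eta''(t)\le\bar\kappa(t)-\delta.\tag{20}$$

For $0<d\le1$, let $Z_d$ be the set of $t$ with at least one of the following properties:

1. $\gamma(t)+x$ and $\gamma(t)-x$ belong to $K$ for some $x$ with $|x|\ge d$;
2. $\Delta(t,t')=0$ for some $t'\in[0,t-d]$.

The sets $Z_d$ are compact and increase to $[0,T]\setminus X$ as $d\to0$. Let $U$ be the complement of $Z_d$ with the breakpoints removed, and fix $d$ such that $\int_U\sqrt{\bar\kappa}\le\Lambda+2\zeta$.

*Step 1: Moving the peak away from $Z_d$.* Let $\epsilon$ be small, and set $\alpha=\zeta\epsilon$ and $\beta=d^2/(2T)$. Given a unit certificate $\eta=\eta_u$, let $t^*$ maximize

$$\Phi(t)=|\eta(t)|+\alpha\big(|\gamma(t)|^2-\beta t\big).$$

We claim that

$$\Phi(t^*)-\Phi(t)\ge\alpha\min\{d^2/2,\beta d\}\qquad\text{for all }t\in Z_d.\tag{21}$$

In case 2, it suffices to compare $t$ with $t'$. In case 1, consider the even convex function $|\langle u,\cdot\rangle|+\alpha|\cdot|^2$. Its mean at the points $\gamma(t)\pm x$ exceeds its value at $\gamma(t)$ by at least $\alpha d^2$. Its maximum over $K$ is attained on the curve, and the term $\alpha\beta t$ varies by at most $\alpha d^2/2$. This proves (21).

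Change the sign of $\eta$ so that $\eta(t^*)\ge1-C\alpha$. The function $\Psi(t)=\eta(t)+\alpha(|\gamma(t)|^2-\beta t)$ is at most $\Phi$, with equality at $t^*$. If $t^*$ is not a breakpoint, then $\Psi'(t^*)=0$, and $\Phi(t^*)-\Phi(t)\le C(t-t^*)^2$ on its piece. By (21), $t^*$ then lies in a component of $U$ of length at least $c_\zeta\sqrt\epsilon$, where $c_\zeta>0$ is independent of $\eta$ and $\epsilon$. We call such components *long*. There are $o(\epsilon^{-1/2})$ of them, because the lengths of all components are summable.

*Step 2: Placing the knots.* Put knots at the breakpoints and at the ends of the long components. Inside each long component, add a knot whenever $\int\sqrt{\bar\kappa}$ has increased by $\sqrt{8\epsilon}$. For small $\epsilon$, this uses at most $(\Lambda+3\zeta)/\sqrt{8\epsilon}$ knots, which do not depend on $\eta$.

If $t^*$ is not a knot, then its piece contains a knot $\tau$ with $|\int_{t^*}^\tau\sqrt{\bar\kappa}|\le\sqrt{2\epsilon}$. Between these two points, (20) gives $-\Psi''\le\bar\kappa$ for small $\epsilon$. By Taylor's formula and the uniform continuity of $\bar\kappa>0$, we get $\Psi(\tau)\ge\Psi(t^*)-(1+o(1))\epsilon$.

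In all cases, some knot $\tau$ satisfies $\eta(\tau)\ge1-(1+C\zeta+o(1))\epsilon$, uniformly in $\eta$. By (5),

$$\limsup_{N\to\infty}N^2G_N^{\rm spl}\le\tfrac18(1+C\zeta)(\Lambda+3\zeta)^2 .$$

We conclude by letting $\zeta\to0$. □

### D. Proof of Proposition 1

Fix a unit certificate $\eta=\eta_u$ and a cell, and let $P=\langle u,\tilde\gamma\rangle$. Since $\gamma$ is Lipschitz, (14) and (15) give

$$\|w_\ell\|=\sum_i|\ell(P_i)|,\qquad|\langle\eta,w_\ell\rangle-\ell(P)|\le Ch^4\|w_\ell\|.\tag{22}$$

*Lower bound.* In a cell where $|\eta|$ reaches one, let $\ell$ be the evaluation at the corresponding $\theta$. Then $\|w_\ell\|=\mu$ and $|\ell(P)|\ge1-Ch^4$. Hence $\|\eta\|_W\ge1/\mu-Ch^4$.

*Upper bound.* Measures from different cells have disjoint supports. By (22), it suffices to write, in each cell,

$$P=\sum_ib_iP_i\qquad\text{with}\qquad|b_i|\le1/\mu+Ch^4.\tag{23}$$

After a change of sign, we may assume that $P_{\max}=\max_{[0,1]}P$ lies in $[0,1+Ch^4]$. On $[0,1]$, the cubic $f=P_{\max}-P$ has minimum zero and satisfies $|f'|\le Ch$ and $|f''|\le Ch^2$. We can therefore write

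$$f=\beta_0(1-\theta)+\beta_1\theta+\tilde f,\qquad0\le\beta_0,\beta_1\le Ch,\quad0\le\tilde f\le Ch^2.$$

Indeed, if $f'$ has a zero in $[0,1]$, take $\tilde f=f$. If $f'>0$, take $\beta_0=0$ and $\beta_1=\min f'$. The case $f'<0$ is symmetric.

By the Markov–Lukács theorem [19, Sec. 1.21], a polynomial of degree at most three that is nonnegative on $[0,1]$ has the form $(1-\theta)A_0^2+\theta A_1^2$, with $A_0$ and $A_1$ affine. Apply this to $\tilde f$. Both terms lie between $0$ and $Ch^2$, so each $A_j^2$ has the form $\alpha q_\phi$ with $0\le\alpha\le Ch^2$. Next,

$$q_\phi=\frac{1+\theta^2}{2}+\frac{1-\theta^2}{2}\cos2\phi+\theta\sin2\phi,\qquad\frac{1+\theta^2}2=\sum_{r=1}^nQ_r .$$

The regular $n$-gon inscribed in the unit circle contains the disk of radius $1/\omega$, where $\omega=1/\cos(\pi/n)=1+O(h^2)$. There are thus convex weights $\xi_r$ such that

$$q_\phi=\sum_{r=1}^n\big(\omega n\xi_r-(\omega-1)\big)Q_r .$$

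The coefficients of $\alpha q_\phi$ in this expansion lie in $[-Ch^4,Ch]$. Using $\sum_{r=0}^nQ_r=1$ for the affine part of $f$, we obtain $f=\sum_if_iP_i$ with $-Ch^4\le f_i\le Ch$.

Finally, (14) gives $P=\sum_i(P_{\max}/\mu-f_i)P_i$. These coefficients lie in $[-Ch,\,1/\mu+Ch^4]$, which proves (23) for small $h$. □

### E. Proof of Theorem 2

The upper bound on $E_N^{\rm spl}$ and the lower bound on $E_N$ follow from (6) and Theorem 1.

*Lower bound for spline spaces.* Let $V$ have at most $N$ knots, and write $E=E(V)\le1$. By (6), we may assume that $G(V)\le1/2$. Fix one set $Y=Y_l$ from Lemma 3 with $\Lambda'=\Lambda/2$. For $t\in Y$, let $\eta_u$ be as in (10). Then

$$1-\langle u,x\rangle\ge c|x-\gamma(t)|^2\qquad\text{for all }x\in\mathcal C.\tag{24}$$

This is clear if $\langle u,x\rangle\le0$. Otherwise, $|x+\gamma(t)|\ge1/|u|\ge c$, and (24) follows from (10).

Choose a knot $\tau$ at which $|\eta_u|$ is largest, and set

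$$\lambda=2|\eta_u(\tau)|\in[1,2],\qquad z_V=\operatorname{sign}(\eta_u(\tau))\,\gamma(\tau),\qquad y=z_V+u.$$

By (3), $z_V$ is the restricted fit. Let $w$ be an unrestricted solution, with fit $z$ and residual $v=y-z$. Since $|y|\le C$, we have $|v-u|=|z-z_V|\le CE$.

Any maximizer $x$ of $\langle v,\cdot\rangle$ on $\mathcal C$ satisfies

$$1-\langle u,x\rangle\le\langle v-u,\,x-\gamma(t)\rangle .$$

By (24), it follows that $|x-\gamma(t)|\le CE$. By (3), $z$ equals $\|w\|$ times an average of such maximizers. Moreover, $\langle v,z\rangle=\lambda\|w\|/2$ and $\langle u,z_V\rangle=\lambda/2$, so $|\|w\|-1|\le CE$. Altogether, $|z_V-\gamma(t)|\le CE$.

Every $t\in Y$ is thus within $\Delta$-distance $CE$ of a knot. The points of $Y$ associated with one knot form a set of diameter at most $2CE/b_l$. Hence $|Y|\le2NCE/b_l$, which gives $E\ge c/N$.

*Proof of (13).* Take the space of Proposition 1 with $h=C/N$. By (5) and (16), $G(V)\le Ch^2$. By (16) again, the gauges in (17) satisfy

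$$\mu'\mathcal R\le\mathcal R_W\le(1+Ch^4)\mu'\mathcal R$$

for some $\mu'=1+O(h^2)$.

Let $z(y,\lambda)$ be the unrestricted fit and $z_V$ the restricted one. The point $z'=z(y,\mu'\lambda)$ minimizes $f(z)=|z-y|^2+\mu'\lambda\mathcal R(z)$. The comparison of the gauges gives $f(z_V)\le(1+Ch^4)f(z')$. By strong convexity,

$$|z_V-z'|^2\le f(z_V)-f(z')\le Ch^4|y|^2 .$$

The map $z(\cdot,\lambda)$ is a proximal map that fixes the origin, so it is nonexpansive. By homogeneity, $z'=\mu'z(y/\mu',\lambda)$. Therefore,

$$|z'-z(y,\lambda)|\le2|\mu'-1|\,|y|\le Ch^2|y|.$$

The last two estimates give $E(V)\le Ch^2$. □

### F. Proof of Corollary 1

Here, the constants may depend on $\mathbf y$ and $\lambda$. Write $w=\mathrm L\{s\}$ and $w_N=\mathrm L\{s_N\}$. Choose linear functionals $\ell_x$ on $\mathbb R^M$, uniformly bounded for $x\in[0,T]$, with $\ell_x(\boldsymbol\nu(p))=p(x)$ for $p\in\mathcal N_{\mathrm L}$. Then

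$$(s_N-s)(x)=\ell_x(\boldsymbol\nu(s_N-s))+\langle f_x,w_N-w\rangle,$$

where $f_x(t)=\rho(x-t)-\ell_x(\boldsymbol\nu(\rho(\cdot-t)))$.

Since $N_0\ge3$, the $f_x$ are uniformly bounded and have uniformly Lipschitz derivatives near the $x_i$. By the independence assumption, there are uniformly bounded $v_x\in F$ such that $\eta_{v_x}$ matches $f_x$ to first order at every $x_i$. The peaks of $\eta$ are nondegenerate, so

$$|f_x-\eta_{v_x}|\le C(1-|\eta|)\qquad\text{on }[0,T].$$

The right-hand side vanishes on the support of $w$. By (4) and (13), its integral against $|w_N|$ is $O(N^{-2})$. The remaining terms, $\ell_x(\boldsymbol\nu(s_N-s))$ and $\langle v_x,\mathrm H(w_N-w)\rangle$, are $O(N^{-2})$ by (13). □

### G. Proof of Proposition 2

If $K$ is a polytope, then one knot for each pair of opposite vertices gives $\|\eta\|_W=\|\eta\|_\infty$, and Lemma 1 applies.

Suppose that $K$ is not a polytope. With $B$ as in Appendix B, the set $\gamma(B)$ is finite by analyticity. There is thus a nonempty open set $O$ of vectors $u$ for which the maximum of $\langle u,\cdot\rangle$ over $K$ is not attained on $\pm\gamma(B)$. For almost every $u\in O$, the maximizer is unique, and so equals $\pm\gamma(t)$ with $t\in X\setminus B$.

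The pairs $(t,u)$ with $t\notin B$ and $\eta_u'(t)=0$ form a smooth manifold of dimension $m$. Its projection onto $u$ is singular exactly where $\eta_u''(t)=0$. By Sard's theorem, the peak of almost every $u\in O$ therefore has $\kappa(t)>0$. Up to a null set, $O$ is contained in the projection of the part of the manifold that lies above $X\cap\{\kappa>0\}$. This last set must have positive measure, so $\Lambda>0$. □
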